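\documentclass[10pt,conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Single-Block Achievability Proof for the Two-hop Relay Channel with Finite Battery and Noiseless First Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the binary two-hop channel whose relay is powered, through a finite battery, by the symbols it receives. The first hop is noiseless, the energy loss is deterministic, and the receiver does not observe the battery. Abdollahi Bafghi, Mirmohseni and Aref found achievable rates for this channel, with a noiseless or a memoryless noisy second hop, by block Markov coding and backward decoding. We give one short proof of both results. The relay uses a randomly labeled binary tree, the codewords are random walks in this tree, and the message is sent in a single block. The analysis needs only Markov's inequality and the law of large numbers for finite Markov chains.
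\end{abstract}

\section{Introduction}
A radio signal carries energy as well as information, so a relay can be powered by the signal that it has to forward. If its battery is finite, what the relay may send depends on what it has received and sent before. The channel then has memory, and its state is hidden from the receiver.

The trade-off between rate and delivered energy on a single link was formulated by Varshney \cite{varshney}. Fouladgar and Simeone treated a harvesting relay with unlimited storage \cite{fouladgar}. Popovski, Fouladgar and Simeone considered two nodes that exchange finitely many energy units, and used a separate codebook for each energy state \cite{popovski}.

The two-hop relay channel with finite battery (THRC-FB) was introduced by Abdollahi Bafghi, Mirmohseni and Aref \cite{source}. For a noiseless first hop, they obtained an achievable rate when the second hop is noiseless \cite[Theorem~1]{source} and when it is noisy \cite[Theorem~2]{source}. Their scheme combines block Markov relaying \cite{cover}, rate splitting over the battery levels, a superposition codebook for each level, a battery reset in every block, and backward decoding. Its analysis relies on the asymptotic equipartition property (A.E.P) of hidden Markov processes. The same authors later gave a more detailed proof, under additional positivity assumptions \cite[Theorem~1]{long}. That proof has eleven lemmas, eight of which serve to establish the A.E.P. We know of no other proof.

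Our argument draws on several older ideas. Random relay mappings, with wrong messages classified by which nodes can tell them from the true one, come from Ahlswede, Cai, Li and Yeung \cite{acly} and Avestimehr, Diggavi and Tse \cite{adt}. The closest idea is due to Kolte, \"Ozg\"ur and Permuter \cite{kolte}: a transmitter that knows what the relay hears can correlate its input with the relay's, even if the relay decodes nothing. Their scheme still uses blocks and backward decoding. Kang and Ulukus used relay codebooks with a tree structure across blocks \cite{kang}. Grouping the paths of a random tree code by the time at which they leave the correct path is standard in sequential decoding \cite[Sec.~6.9]{gallager}, and threshold decoding of a random code goes back to Shannon \cite{shannon}.

In this paper, we apply these ideas symbol by symbol and prove both theorems of \cite{source} at once, for every input distribution allowed there. The relay symbol is a random function of the entire received past. As long as a wrong codeword agrees with the true one, it pays the entropy of the first hop. Once the two have separated, its relay symbols are freshly drawn, and it pays the mutual information of the second hop. Whenever the separation occurs, the cost per symbol is at least the smaller of the two quantities, which is the desired rate. The proof needs no block Markov structure, rate splitting, battery reset, decoding at the relay, or entropy rate.

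\section{System Model}
We use the model and the code definition of \cite{source}.

\textbf{Notation}: Random variables are written in upper case and their values in lower case. We write $x^j=(x_1,\ldots,x_j)$ and $[a:b]=\{a,\ldots,b\}$. Logarithms are to base $2$, and empty products equal $1$. At time $i$, the transmitter sends $X_{1,i}$, the relay sends $X_{2,i}$, and the receiver observes $Y_{3,i}$. All three are binary. The battery level is $U_i\in[0:U]$, where the constant $U$ is the battery size.

The relay observes $X_{1,i}$ without noise. It gains one energy unit from a received $1$ and spends $m$ units on a transmitted $1$, where $m$ is a positive integer. Thus $x_{2,i}=0$ is required whenever $u_i<m$, and
\begin{equation}\label{eq:state}
u_{i+1}=f(u_i,x_{1,i},x_{2,i}),
\end{equation}
where $f(u,x_1,x_2)=\min\{u+x_1-mx_2,\,U\}$. The initial level $u_1$ is arbitrary and known to all nodes. (If it is unknown, $U$ preliminary slots with $x_1=1$ and $x_2=0$ fill the battery at no cost in rate.) The second hop is a memoryless channel $W(y|x_2)$. This is the Noisy THRC-FB, and the Noiseless THRC-FB is the special case $Y_3=X_2$.

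A $(2^{nR},n,U)$ code has a codeword $x_1^n(k)$ for each of $\lceil 2^{nR}\rceil$ equally likely messages $k$, relay functions $x_{2,i}(x_1^{i-1})$ that obey the energy constraint, and a decoder that sees only $y_3^n$. The rate $R$ is achievable if the average error probability of some sequence of such codes tends to zero.

A conditional probability mass function (p.m.f) $p(x_1,x_2|u)$ turns \eqref{eq:state} into a Markov chain on $[0:U]$. We call $p$ \emph{admissible} if it forces $x_2=0$ for $u<m$ and this chain is indecomposable, that is, some level can be reached from every level. The chain then has a unique stationary p.m.f $\pi$. In \cite{source} the chain is also required to have a self-loop, which we do not need. We write
\begin{align}
p(x_1,x_2|u)&=p_2(x_2|u)\,p_1(x_1|x_2,u),\nonumber\\
q(y|u)&=\sum_{x_1,x_2}p(x_1,x_2|u)W(y|x_2),\label{eq:q}
\end{align}
and let $(X_{1|u},X_{2|u},Y_{3|u})$ have the p.m.f $p(x_1,x_2|u)W(y|x_2)$.

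\section{Noiseless and Noisy THRC-FB}
We first put the law of large numbers in the form that we need. We then state the theorem and prove it for both channels together.

For an admissible $p$, let $V_i=(U_i,X_{1,i},X_{2,i},Y_{3,i})$, $i\ge1$, be the following Markov chain. It starts with $U_1=u_1$, the three symbols at level $u$ are drawn from $p(x_1,x_2|u)W(y|x_2)$, and the level is updated by \eqref{eq:state}. Its states are the tuples for which $p(x_1,x_2|u)W(y|x_2)>0$.

\begin{lemma}\label{lem:lln}
Let $g$ be a real function of these tuples, with mean $\bar g$ under the p.m.f $\pi_u\,p(x_1,x_2|u)W(y|x_2)$. Then, almost surely,
\begin{equation*}
\frac1n\max_{0\le j\le n}\Big|\sum_{i=1}^{j}g(V_i)-j\bar g\Big|\to0 .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The stated p.m.f is stationary for $(V_i)$. If the level $u^*$ can be reached from every level, then any tuple with level $u^*$ can be reached from every tuple. So $(V_i)$ has exactly one closed communicating class, which it enters almost surely. In a finite irreducible chain, time averages converge almost surely to stationary means, from any initial state \cite[Theorem~1.10.2]{norris}. Hence, almost surely, for each $\epsilon>0$ there is a finite $C$ such that the $j$-th absolute value above is at most $\epsilon j+C$ for all $j$. The claim follows.
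\end{IEEEproof}

\begin{theorem}[{\cite[Theorems 1 and 2]{source}}]\label{thm:main}
For the THRC-FB with noiseless first hop and memoryless second hop $W$, and for any admissible $p$, every rate $R<\min\{A,B\}$ is achievable, where
\begin{equation*}
A=\sum_{u=0}^{U}\pi_uH(X_{1|u}|X_{2|u}),\quad
B=\sum_{u=0}^{U}\pi_uI(X_{2|u};Y_{3|u}).
\end{equation*}
The bound may therefore be maximized over admissible $p$. For the Noiseless THRC-FB, $B=\sum_u\pi_uH(X_{2|u})$.
\end{theorem}

\begin{IEEEproof}
Fix $\gamma$ with $R<\gamma<\min\{A,B\}$.

\textit{Codebook generation:}
Consider the binary tree whose vertices are the strings $s$ of length at most $n$. Give the root the level $u(\emptyset)=u_1$. Working down from the root, and using fresh randomness at each vertex $s$ of length less than $n$, draw a label
\begin{equation*}
\phi(s)\sim p_2(\cdot\,|u(s))
\end{equation*}
and give each child $sx$ the level $u(sx)=f(u(s),x,\phi(s))$.

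Given the labeled tree, generate the codewords as independent $n$-step random walks from the root. A walk at $s$ moves to $sx$ with probability $p_1(x|\phi(s),u(s))$.

\textit{Encoding:}
The transmitter sends the codeword of its message. At time $i$, the relay sends $x_{2,i}=\phi(x_1^{i-1})$. By induction its battery level is $u(x_1^{i-1})$, so the energy constraint always holds.

\textit{Decoding:}
From the code alone, the receiver can compute the trajectory $Z(k)$ that message $k$ would produce. This is a sequence $z=(u_i,x_{1,i},x_{2,i})_{i=1}^n$ that obeys \eqref{eq:state} and has $p(x_{1,i},x_{2,i}|u_i)>0$ for all $i$. For $t\in[1:n]$, define
\begin{equation}\label{eq:score}
L_t(z,y^n)=\prod_{i<t}\frac{1}{p_1(x_{1,i}|x_{2,i},u_i)}\;
\prod_{i>t}\frac{W(y_i|x_{2,i})}{q(y_i|u_i)} .
\end{equation}
If $q(y_i|u_i)=0$, then $W(y_i|x_{2,i})=0$ as well, and we set $0/0=0$ throughout. Message $k$ \emph{passes} if
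\begin{equation*}
L_t(Z(k),Y_3^n)\ge2^{n\gamma}\quad\text{for all }t\in[1:n].
\end{equation*}
If exactly one message passes, the receiver outputs it. Otherwise it declares an error.

\textit{Error probability analysis:}
We average over the code, and by symmetry assume that message $1$ is sent. An error implies one of the following events:
\begin{itemize}
\item $\varepsilon^{(1)}$: message $1$ does not pass;
\item $\varepsilon^{(2)}$: some other message passes.
\end{itemize}

We begin with $\varepsilon^{(1)}$. A walk meets a new vertex, and hence a fresh label, at every step. So $(Z(1),Y_3^n)$ is distributed as $(V_1,\ldots,V_n)$. Apply Lemma~\ref{lem:lln} to the functions $\log(1/p_1)$ and $\log(W/q)$, whose means are $A$ and $B$. For any $\epsilon>0$, with probability tending to one, we have for all $t$ simultaneously
\begin{align*}
\log L_t(Z(1),Y_3^n)&\ge(t-1)A+(n-t)B-3n\epsilon\\
&\ge(n-1)\min\{A,B\}-3n\epsilon .
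\end{align*}
If $3\epsilon<\min\{A,B\}-\gamma$, this exceeds $n\gamma$ for large $n$. Thus $P(\varepsilon^{(1)})\to0$.

We turn to $\varepsilon^{(2)}$. Let $T$ be the largest $t\in[1:n]$ such that codewords $1$ and $2$ agree in their first $t-1$ symbols. We claim that, for each $t$,
\begin{equation}\label{eq:key}
E\big[\mathbf{1}\{T=t\}\,L_t(Z(2),Y_3^n)\big]\le1 .
\end{equation}
Condition on $Z(1)=z$ and $Y_3^n=y^n$, and let $z'$ be a possible value of $Z(2)$ with $T=t$. The first $t$ labels of $z'$ lie on the first walk, so they are fixed by $z$. Its remaining labels lie on vertices that the first walk never visits, so the randomness used to draw them is independent of $(Z(1),Y_3^n)$. The same is true of the randomness used for the $n$ steps of the second walk. Therefore
\begin{equation*}
P(z'|z,y^n)=\prod_{i=1}^{n}p_1(x'_{1,i}|x'_{2,i},u'_i)\prod_{i>t}p_2(x'_{2,i}|u'_i).
\end{equation*}
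When we multiply this by $L_t(z',y^n)$, the factors with $i<t$ cancel, and what remains is
\begin{equation*}
p_1(x'_{1,t}|x_{2,t},u_t)\prod_{i>t}
\frac{p(x'_{1,i},x'_{2,i}|u'_i)\,W(y_i|x'_{2,i})}{q(y_i|u'_i)} .
\end{equation*}
To sum over all such $z'$, sum over $(x'_{1,i},x'_{2,i})$ for $i=n,n-1,\ldots,t+1$ in this order, and finally over $x'_{1,t}$. Each $u'_i$ is determined by earlier symbols, so by \eqref{eq:q} each fraction sums to at most $1$. So does the leading factor. This proves \eqref{eq:key}.

If message $2$ passes, then in particular $L_T(Z(2),Y_3^n)\ge2^{n\gamma}$. Summing \eqref{eq:key} over $t$ gives $E[L_T(Z(2),Y_3^n)]\le n$, so by Markov's inequality this has probability at most $n2^{-n\gamma}$. There are at most $2^{nR}$ wrong messages, and hence
\begin{equation*}
P(\varepsilon^{(2)})\le n\,2^{-n(\gamma-R)}\to0 .
\end{equation*}

The error probability averaged over the code thus tends to zero. For each $n$, some labeled tree and set of codewords does at least as well as the average.
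\end{IEEEproof}

\section{Discussions and Conclusions}
We obtained both achievable rates of \cite{source} from one random tree and one threshold test. The two terms of the rate correspond to the two products in \eqref{eq:score}, which cover the times before and after a wrong codeword leaves the true one.

\textbf{Unknown state}: The receiver tests each message against the battery levels that this message would have produced. The normalization \eqref{eq:q} holds at every level, whether or not it is the true one. For this reason the law of the hidden Markov process $Y_3^n$ never has to be analyzed.

\textbf{Decoding at the relay}: The code definition does not ask the relay to decode, and our relay makes no use of the message. It can still recover the message at time $n$ as reliably as the receiver, because it knows $X_2^n$ and can simulate the second hop.

\textbf{Noisy first hop and upper bound}: As in \cite{source}, the noiseless first hop is essential, since it lets the message determine the relay's trajectory. Achievable rates for a noisy first hop are studied in \cite{long}. We do not treat that case, and we do not claim that the rate of Theorem~\ref{thm:main} is the capacity.

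\end{document}
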